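# On Edge Paths of Quasipolyhedral Functions and the One-Skeleton of a Convex Set

Claude

*Autonomous unpublished manuscript*

An edge-following method for a semi-infinite program cannot be analyzed by counting constraints. This paper bounds instead the sum of the squared lengths of its steps. Any two vertices of a polytope of circumradius $R$ are joined by an edge path for which this sum is at most $4R^2$, whatever the dimension and the number of facets. A similar bound holds for nodes in a bounded level set of a quasipolyhedral function. We then prove that any two extreme points of a compact convex set in $\mathbb R^n$ are joined, within its one-skeleton, by a path that is Hölder continuous of every order less than $1/2$, with constants independent of $n$. Already in $\mathbb R^3$, the exponent $2$ cannot be lowered and the threshold $1/2$ cannot be raised. We also give two finite pivoting methods for minimizing a quasipolyhedral function, which assume bounded level sets and co-finiteness, respectively.

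*Keywords:* Semi-infinite programming, quasipolyhedral functions, simplex method, diameter of polytopes, one-skeleton

## 1. Introduction

Our starting point is the semi-infinite program

$$(\mathrm P)\qquad \min\ g(x)\quad\text{s.t.}\quad \langle a_t,x\rangle\le b_t,\ t\in T,$$

with non-empty feasible set $F\subset\mathbb R^n$. Fajardo [8] studied quasipolyhedral functions with the aim of solving (P) from local information when $\sup_t\{\langle a_t,\cdot\rangle-b_t\}$ belongs to that class. Suppose that, in addition, $g$ is linear, or finite-valued and quasipolyhedral. Then $\varphi:=g+\delta_F$ is quasipolyhedral, and it is natural to minimize it by moving along edges, as in the simplex method of Anderson, Goberna and López [1].

How much movement does such a method need? There are infinitely many constraints and the edges may be arbitrarily short, so the size of the feasible set does not bound the number of pivots. We shall see that it does not even bound the length of a shortest edge path. It does bound the least possible *energy*, that is, the sum of the squared lengths of the edges used.

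We prove that any two vertices $u,v$ of a polytope contained in $\{x\mid\|x\|\le R\}$ are joined by an edge path $u=x_0,\dots,x_N=v$ such that

$$\sum_{i=1}^N\|x_i-x_{i-1}\|^2\le 4R^2-\|u+v\|^2. \tag{1}$$

In particular, if all edges have length at least $\rho$, the graph of the polytope has diameter at most $(2R/\rho)^2$. An analogous energy bound holds for nodes in a bounded level set of a quasipolyhedral function.

Because the number of constraints plays no role in (1), the argument extends to sets with no polyhedral structure. Any two extreme points of a compact convex set of diameter $D$ in $\mathbb R^n$ are joined by a path $\gamma$ in its one-skeleton, defined on $[0,1]$, such that

$$\|\gamma(s)-\gamma(t)\|\le L_\alpha D\,|s-t|^\alpha\quad\text{for every }\alpha\in(0,1/2), \tag{2}$$

where $L_\alpha$ depends only on $\alpha$. This fails for every $\alpha>1/2$. We do not settle the case $\alpha=1/2$.

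The closest diameter bounds rely on special structure. Naddef [17] proved that a $0/1$-polytope in $\mathbb R^n$ has graph diameter at most $n$, which also follows from (1) with $R=\sqrt n/2$ and $\rho=1$. Kleinschmidt and Onn [14] obtained the bound $kn$ for lattice polytopes in $[0,k]^n$. For that class (1) gives only $k^2n$, but it needs no integrality. The bound of Kitahara and Mizuno [13] depends on the number of variables and on the smallest positive coordinate of a vertex. Black and Criado [4] showed that a uniformly random planar shadow has $O(\sqrt n\,R/\rho)$ vertices on average. We shall see that no bound linear in $R/\rho$ holds for the distance between prescribed vertices.

When all vertices lie on the sphere $\|x\|=R$, the right-hand side of (1) equals $\|u-v\|^2$, and (1) becomes a familiar property of Gabriel and Delaunay graphs (cf. [9]). Forcing a squared norm to grow by prescribing a half-space for each step is a device from balancing games [20]. The new ingredient is to apply it to the sum of two vertices, both of which move.

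Paths in the one-skeleton of a convex body were introduced by Larman and Rogers [16], who proved that any two exposed points can be joined by them; see also the survey [15]. The length of increasing paths is considered in [12]. To our knowledge, no modulus of continuity such as (2) was known, even in $\mathbb R^3$.

Section 2 contains the proof of (1) and its version for functions, and Section 3 the proof of (2). In Section 4 the final vertex is not known in advance, and we bound the energy of two methods that find a minimizer of $\varphi$. These methods do not cover general convex objectives $g$. Section 5 shows that the exponents are optimal, and that bounds of type (1) characterize superreflexive Banach spaces.

We follow the terminology of [19]. The standard norm of $\mathbb R^n$ is $\|\cdot\|$, whereas a *Euclidean norm* $|\cdot|$ is any norm induced by an inner product. The indicator function of $F$ is $\delta_F$, and $\{\varphi\le\beta\}$ denotes a level set. A set is *quasipolyhedral* if each non-empty intersection with a polytope is a polytope, and a function is quasipolyhedral if its epigraph is. The *one-skeleton* $\operatorname{skel}F$ of a closed convex set $F$ is the union of its faces of dimension at most one. Equivalently, it consists of the points of $F$ that are not the centre of a two-dimensional disc contained in $F$. A *pivot* is a move along an edge, so degenerate changes of basis are not counted.

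## 2. Edge paths of quasipolyhedral functions

**Definition 2.1.** Let $\varphi$ be a proper quasipolyhedral function on $\mathbb R^n$. A *node* of $\varphi$ is a point $x$ such that $(x,\varphi(x))$ is an extreme point of $\operatorname{epi}\varphi$. An *edge* of $\varphi$ is the projection onto $\mathbb R^n$ of a non-vertical one-dimensional face of $\operatorname{epi}\varphi$. An *edge path* is a sequence of nodes $x_0,\dots,x_N$ such that every $[x_{i-1},x_i]$ is an edge. Its *energy* is $\sum_i\|x_i-x_{i-1}\|^2$.

The function $\varphi$ is affine on each edge. If $\varphi=\ell+\delta_F$ with $\ell$ affine, its nodes and edges are the vertices and edges of $F$. A bounded level set contains finitely many nodes, because the corresponding extreme points are vertices of the intersection of $\operatorname{epi}\varphi$ with a large cube.

Two elementary lemmas will be used repeatedly.

**Lemma 2.2.** *Let $\varphi$ be a convex function with $\min\varphi=\varphi(z)=0$. If $\{\varphi\le1\}$ has diameter at most $D$ in a norm $|\cdot|$, then*

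$$|x-z|\le D\max\{1,\varphi(x)\}\quad\text{for all }x\in\operatorname{dom}\varphi.$$

**Proof.** This is clear if $\varphi(x)\le1$. Otherwise, $z+(x-z)/\varphi(x)$ belongs to $\{\varphi\le1\}$. □

**Lemma 2.3.** *Let $x$ be a node of a proper quasipolyhedral function $\varphi$, and let $\theta\in\mathbb R^n$. If*

$$\langle\theta,y\rangle-\varphi(y)\ge\langle\theta,x\rangle-\varphi(x)\quad\text{for some }y\ne x,$$

*then $\langle\theta,\cdot\rangle-\varphi$ is non-decreasing along some edge issuing from $x$.*

**Proof.** Near $p:=(x,\varphi(x))$, the epigraph coincides with a polytope having $p$ as a vertex. Its cone of feasible directions at $p$ is therefore pointed and polyhedral, and the extreme rays of this cone are the directions of the one-dimensional faces containing $p$.

The non-zero vector $(y-x,\varphi(y)-\varphi(x))$ is a non-negative combination of these directions. The linear form $(\theta,-1)$ is non-negative on this vector, hence on one of the directions. That direction cannot be $(0_n,1)$. □

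**Theorem 2.4.**

(i) *Let $P$ be a polytope contained in $\{x\mid\|x\|\le R\}$. Any two vertices $u,v$ of $P$ are joined by an edge path of energy at most $4R^2-\|u+v\|^2$.*

(ii) *Let $\varphi$ be a proper quasipolyhedral function, let $\beta>\inf\varphi$, and suppose that $\{\varphi\le\beta\}$ has finite diameter $D$. Any two nodes $u,v$ in this set are joined by an edge path of energy at most $20D^2$.*

**Proof.** Assume $u\neq v$. In case (i), put $\varphi:=\delta_P$ and $\lambda:=1$. In case (ii), $\varphi$ attains its minimum. After a translation and an increasing affine change of its values, we may assume that $\min\varphi=\varphi(0_n)=0$ and $\beta=1$. We then put $\lambda:=8D^2$. In both cases define

$$\Psi(x,y):=\|x+y\|^2-\lambda\,(\varphi(x)+\varphi(y)).$$

We move a pair of nodes $(x,y)$, starting from $(u,v)$. While $x\ne y$, let $\theta:=2(x+y)/\lambda$. Exchanging the names of the two nodes if necessary, we have

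$$\langle\theta,y\rangle-\varphi(y)\ge\langle\theta,x\rangle-\varphi(x).$$

Lemma 2.3 provides an edge issuing from $x$ all of whose points $x'$ satisfy

$$\begin{aligned}\Psi(x',y)-\Psi(x,y)&=\lambda\big(\langle\theta,x'-x\rangle-\varphi(x')+\varphi(x)\big)+\|x'-x\|^2\\&\ge\|x'-x\|^2.\end{aligned} \tag{3}$$

We move $x$ to the other end of this edge, which will be shown to exist. If the two nodes meet, their trajectories form an edge path from $u$ to $v$. By (3), its energy is at most the total increase of $\Psi$.

In case (i), every edge is bounded and there are finitely many pairs of vertices. Since $\Psi$ increases strictly, the two vertices meet. The initial value of $\Psi$ is $\|u+v\|^2$, and its final value is at most $4R^2$.

In case (ii), write $\sigma:=(\varphi(x)+\varphi(y))/2$. Applying Lemma 2.2 to $(x+y)/2$, we get, for all $x,y\in\operatorname{dom}\varphi$,

$$\Psi(x,y)\le4D^2\max\{1,\sigma^2\}-16D^2\sigma. \tag{4}$$

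Initially $\sigma\le1$ and $\Psi\ge-16D^2$. By (3), $\Psi>-16D^2$ at every later moment, including those when a point is inside an edge. On the other hand, (4) gives $\Psi\le-16D^2$ when $\sigma=2$. As $\sigma$ varies continuously along edges, it remains less than $2$.

Both points thus stay in $\{\varphi\le4\}$, which is bounded by Lemma 2.2. Hence every chosen edge is bounded, only finitely many pairs of nodes are available, and the nodes meet. For $0\le\sigma\le2$, (4) gives $\Psi\le4D^2$. The total increase of $\Psi$ is therefore at most $20D^2$. □

**Corollary 2.5.** *If a polytope lies in a ball of radius $R$ and all its edges have length at least $\rho>0$, then its graph has diameter at most $(2R/\rho)^2$.*

**Example 2.6.** Let $P=[-1,1]^n$ and $R=\sqrt n$. If the vertices $u,v$ differ in $k$ coordinates, the least energy of an edge path joining them is $4k=4R^2-\|u+v\|^2$. Thus Theorem 2.4(i) and Corollary 2.5 are attained in every dimension.

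The paths of Theorem 2.4 need not be monotone for a given objective, and this cannot be avoided. Black [3] constructed lattice polytopes in $[0,3]^{6d}$ in which every monotone path from a certain vertex to the optimum has at least $2^d-1$ edges. He also constructed unbounded polyhedra in $\mathbb R^{6d}$ with $0/1$ vertices and graph diameter at least $2^d-1$. Consequently, $D$ in (ii) cannot be replaced by the diameter of the set of nodes.

## 3. The one-skeleton of a closed convex set

Throughout this section, $F\subset\mathbb R^n$ is a non-empty closed convex set, that is, the feasible set of an arbitrary consistent linear system. An extreme point of $F$ may lie on no edge, so pivots will be replaced by moves inside small caps. The path is then obtained by successive refinement, in the spirit of [16].

**Definition 3.1.** A *cap* of $F$ is a bounded set of the form $C=\{x\in F\mid\ell(x)\le1\}$, where $\ell$ is affine and $\min_F\ell=0$. Given a Euclidean norm, two points of $\operatorname{skel}F$ form a *link of size* $\rho$ if one of the following holds:

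- the segment between them lies in $\operatorname{skel}F$ and has length at most $\rho$ (a *segment link*);
- they belong to a common cap of diameter at most $\rho$ (a *cap link*).

If $q$ is affine and negative somewhere on $F$, then $F\cap\{q\le0\}$ is a cap whenever it is bounded: take $\ell:=1+q/|\min_Fq|$. A compact $F$ is a cap of itself, with $\ell\equiv0$. If $F$ contains no line, some linear form has bounded level sets on $F$, and so any two points of $F$ lie in a common cap.

The next lemma takes the place of Lemma 2.3.

**Lemma 3.2.** *Let $|\cdot|$ be a Euclidean norm, $x$ an extreme point of $F$, $\theta$ a linear form and $\rho>0$. At least one of the following statements holds:*

(a) *There is $x'\in\operatorname{skel}F$ such that $|x'-x|=\rho$, $\theta(x'-x)\ge-\rho^2/2$, and $x,x'$ form a link of size $2\rho$.*

(b) *The set $\{z\in F\mid\theta(z-x)\ge-\rho^2/2\}$ is a cap of diameter at most $2\rho$.*

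**Proof.** Let $\Sigma:=\{z\in F\mid|z-x|=\rho\}$. Suppose that $q$ is affine, $q(x)<0$ and $q\ge0$ on $\Sigma$. Then $F\cap\{q\le0\}$ lies in the closed ball of centre $x$ and radius $\rho$. Indeed, the segment from $x$ to a more distant point of this set would meet $\Sigma$ at a point where $q<0$. Thus $F\cap\{q\le0\}$ is a cap of diameter at most $2\rho$ containing $x$.

Put $m(z):=\theta(z-x)+\rho^2/2$. If $m\le0$ on $\Sigma$, which includes the case $\Sigma=\emptyset$, the choice $q=-m$ gives (b).

Suppose now that $m$ is positive somewhere on $\Sigma$. Since $x$ is extreme, it does not belong to the compact set $\operatorname{conv}\Sigma$. Hence there is an affine function $m_0$ with $m_0(x)<0$ and $m_0>0$ on $\Sigma$. Let $x'$ maximize $m/m_0$ on $\Sigma$, and let $\kappa>0$ be the maximum. The function $q:=\kappa m_0-m$ satisfies

$$q(x)<0,\qquad q\ge0\text{ on }\Sigma,\qquad q(x')=0.$$

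The cap $F\cap\{q\le0\}$ contains $x'$ and lies in a Euclidean ball having $x'$ on its boundary. Therefore $x'$ is an extreme point of the cap. A two-dimensional disc in $F$ centred at $x'$ would have a diameter on which $q$ vanishes, which is impossible. So $x'\in\operatorname{skel}F$. Finally, $m(x')>0$, and (a) holds. □

**Lemma 3.3.** *Let $C$ be a cap of diameter at most $D$ in a Euclidean norm $|\cdot|$, and let $0<\rho\le D$. Any two points $u,v\in C\cap\operatorname{skel}F$ are joined by a chain of at most $120(D/\rho)^2$ links of size $2\rho$.*

**Proof.** Write $C=F\cap\{\ell\le1\}$ and place the origin at a point of $F$ where $\ell$ vanishes. For $x,y\in F$, put

$$\sigma:=\ell\Big(\frac{x+y}2\Big),\qquad\Psi(x,y):=|x+y|^2-25D^2\sigma.$$

Moving either point by a vector $d$ changes $\Psi$ by $\theta(d)+|d|^2$. Here the linear form $\theta$ depends on $x+y$, but not on which point moves. Starting from $(u,v)$, we apply the following rules, recomputing $\theta$ after each move.

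1. If one of the points is not extreme, it lies in the relative interior of a one-dimensional face. Move it along that face in a direction where $\theta\ge0$. Stop after a distance $\rho$ (a *long* move), or at an endpoint of the face if this comes earlier (a *short* move).
2. If both points are extreme, name them so that $\theta(y)\ge\theta(x)$ and apply Lemma 3.2 at $x$. If (b) holds, then $x,y$ form a link of size $2\rho$, and the chain is complete. Otherwise, move $x$ to the point $x'$ given by (a). This is also a *long* move.

Every move is a link of size $2\rho$. No move decreases $\Psi$, and a long move increases it by at least $\rho^2/2$. In particular, $\Psi\ge-25D^2$ throughout.

We claim that $\sigma\le2$ throughout. If this holds before a move, then $|x+y|\le4D$ by Lemma 2.2, applied to $\ell+\delta_F$. After the move, $|x+y|\le5D$. Together with $\Psi\ge-25D^2$, this gives $\sigma\le2$ again.

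It follows that

$$\Psi\le4D^2\max\{1,\sigma^2\}-25D^2\sigma\le4D^2.$$

The number $N$ of long moves is therefore at most $58(D/\rho)^2$. A short move ends at an extreme point, so two short moves of the same point are separated by a long move of that point. There are thus at most $N+2$ short moves. The procedure stops, and it produces at most $2N+3\le120(D/\rho)^2$ links. □

A limit of points of $\operatorname{skel}F$ need not belong to $\operatorname{skel}F$. To keep the limiting path in the skeleton, we change the norm at every refinement. This is possible because the constant in Lemma 3.3 is the same for all Euclidean norms.

**Theorem 3.4.** *Let $C$ be a cap of diameter $D$ of a closed convex set $F\subset\mathbb R^n$, and let $u,v\in C\cap\operatorname{skel}F$. There is a path $\gamma:[0,1]\to\operatorname{skel}F$ from $u$ to $v$ such that, for $s\ne t$,*

$$\|\gamma(s)-\gamma(t)\|\le D\,\omega(|s-t|),\qquad\omega(h):=2^{\,23+8\sqrt{\log_2(1/h)}}\,\sqrt h. \tag{5}$$

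*In particular, $\gamma$ satisfies* (2), *with $L_\alpha$ depending only on $\alpha$.*

**Proof.** We may assume $D>0$. For $j\ge0$, put

$$D_j:=2^{-j(j+1)/2}D,\qquad M_j:=2^{11+2j},\qquad h_j:=\prod_{i=1}^jM_i^{-1}=2^{-11j-j(j+1)}.$$

The *intervals of level $j$* are obtained by dividing $[0,1]$ into closed intervals of length $h_j$. To each such interval $I=[a,b]$ we attach a Euclidean norm $|\cdot|_I$, and a link $\gamma(a),\gamma(b)$ of size $D_j$ in that norm. At level $0$ we take the norm $\|\cdot\|$ and the cap link $u,v$.

Let $I$ have level $j$. Its $M_{j+1}$ subintervals of level $j+1$ all receive the same norm $|\cdot|_I'$, defined as follows.

If $I$ carries a segment link, we keep the norm and divide the segment into $M_{j+1}$ equal segment links. These have size $D_{j+1}$.

If $I$ carries a cap link, with cap $F\cap\{\ell_I\le1\}$, we set

$$|d|_I':=\Big(|d|_I^2+D_j^2\,\big(\ell_I(d)-\ell_I(0_n)\big)^2\Big)^{1/2}. \tag{6}$$

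Since $0\le\ell_I\le1$ on the cap, its diameter in the new norm is at most $2D_j$. Lemma 3.3, with $\rho=D_{j+1}/2$, joins $\gamma(a)$ to $\gamma(b)$ by at most $1920\cdot4^{j+1}\le M_{j+1}$ links of size $D_{j+1}$. We add trivial segment links to obtain exactly $M_{j+1}$, and assign the links in order to the subintervals.

This defines $\gamma$ at all division points, and the norms never decrease on passing to a subinterval. A division point $t\in I=[a,b]$ is reached from $a$ through at most $M_i$ subintervals of $I$ of level $i$, for each $i>j$. Since $M_{i+1}D_{i+1}=2^{1-i}M_iD_i$, we obtain

$$|\gamma(t)-\gamma(a)|_I'\le\sum_{i>j}M_iD_i\le3M_{j+1}D_{j+1}\le2^{j+14}D_j. \tag{7}$$

Let $s,t$ be division points with $h_{j+1}<|s-t|\le h_j$. They lie in equal or adjacent intervals of level $j$. From (7) and the identity $D_j=2^{11j/2}D\sqrt{M_{j+1}h_{j+1}}$, we get

$$\|\gamma(s)-\gamma(t)\|\le2^{j+16}D_j\le2^{8j+23}D\sqrt{|s-t|}.$$

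Moreover, $|s-t|\le h_j\le2^{-j^2}$. This proves (5) at division points. Hence $\gamma$ extends continuously to a path in $F$, and (5) and (7) remain valid.

It remains to show that $\gamma(t)\in\operatorname{skel}F$ for every $t$. Choose nested intervals $I_j\ni t$, with $I_j$ of level $j$. If one of them carries a segment link, then $\gamma(t)$ lies on that segment. Otherwise, all of them carry cap links, and (6) and (7) give

$$\ell_{I_j}(\gamma(t))\le1+2^{j+14}\quad\text{for all }j.$$

Suppose that $\gamma(t)=(p+q)/2$ with $p,q\in F$. As $\ell_{I_j}\ge0$ on $F$, both $\ell_{I_j}(p)$ and $\ell_{I_j}(q)$ are at most $2(1+2^{j+14})$. By Lemma 2.2,

$$\|p-q\|\le4(1+2^{j+14})D_j\longrightarrow0.$$

Thus $p=q$, and $\gamma(t)$ is an extreme point of $F$. □

## 4. Minimizing a quasipolyhedral function

The proof of Theorem 2.4 uses both ends of the path. We now give two methods that start from one node $x_0$ and find a minimizer, examining only the edges at the current node.

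The first method is deterministic, and its bound does not involve the dimension. Like the scaling algorithm for lattice polytopes in [7], it works in phases that double the weight of the objective.

Let $\varphi$ be a proper quasipolyhedral function with bounded level sets and minimum value $\varphi_*$. Suppose that we know positive numbers $\tau$ and $D$ such that

$$\varphi(x_0)\le\varphi_*+\tau,\qquad\operatorname{diam}\{\varphi\le\varphi_*+2\tau\}\le D. \tag{8}$$

Put $\lambda_k:=2^{k+1}D^2/\tau$. In *phase* $k=0,1,\dots$, we pivot from the current node $x$ along any edge whose direction $d$ satisfies

$$\langle x-x_0,d\rangle\ge\lambda_k\,\varphi'(x;d). \tag{9}$$

When there is no such edge, the next phase begins. The method stops as soon as $0_n\in\partial\varphi(x)$.

**Theorem 4.1.** *Under* (8), *this method reaches a minimizer after finitely many pivots. Each phase has energy at most $5D^2$, and phase $k$ ends at a node with $\varphi(x)-\varphi_*\le2^{-k-1}\tau$.*

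**Proof.** Let $S:=\{\varphi\le\varphi_*+2\tau\}$ and $\Phi_k(x):=\|x-x_0\|^2-2\lambda_k\varphi(x)$. Every point $x'$ of an edge satisfying (9) verifies

$$\Phi_k(x')-\Phi_k(x)\ge\|x'-x\|^2.$$

Assume inductively that phase $k$ starts at a node $y$ with $\varphi(y)-\varphi_*\le2^{-k}\tau$. As long as the moving point $x'$ lies in $S$, the inequality $\Phi_k(x')\ge\Phi_k(y)$ gives

$$\varphi(x')\le\varphi(y)+\frac{D^2}{2\lambda_k}\le\varphi_*+\frac54\,2^{-k}\tau.$$

By continuity along edges, the point cannot leave $S$. Hence the chosen edges are bounded. The phase is finite, because $\Phi_k$ increases strictly and $S$ contains finitely many nodes. Its energy is at most

$$D^2+2\lambda_k2^{-k}\tau=5D^2.$$

Suppose that no edge at $x$ satisfies (9), and let $x^*$ be a minimizer. Lemma 2.3, with $\theta=(x-x_0)/\lambda_k$, yields

$$\varphi(x)-\varphi_*\le\frac{\langle x-x_0,x-x^*\rangle}{\lambda_k}\le\frac{D^2}{\lambda_k}=2^{-k-1}\tau.$$

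This completes the induction. Since $\varphi$ takes finitely many values at the nodes in $S$, the method stops. □

In particular, if the edges contained in $S$ have length at least $\rho$, an accuracy $\varepsilon<\tau$ is reached within $5(D/\rho)^2\lceil\log_2(\tau/\varepsilon)\rceil$ pivots.

The second method removes the logarithm at the cost of a factor $n$. It is the parametric rule of Gass and Saaty [10], routed through a random objective as in [2, 6]. Our contribution is the bound on its energy.

Let $\varphi$ be proper, quasipolyhedral and *co-finite*, that is, $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Choose $w_0$ such that the node $x_0$ is the unique minimizer of $\varphi-\langle w_0,\cdot\rangle$. Such a vector exists because the cone in the proof of Lemma 2.3 is pointed. Fix $r>0$ with $r\ge\|w_0\|$, and draw $w$ uniformly from the ball $B:=\{\theta\mid\|\theta\|\le r\}$. The method follows the minimizers of $\varphi-\langle\theta,\cdot\rangle$ while $\theta$ runs along $[w_0,w]$ and then along $[w,0_n]$.

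Let $V$ be the set of nodes that minimize $\varphi-\langle\theta,\cdot\rangle$ for some $\theta\in B$. Every such minimizer satisfies $\varphi(x)\le\varphi(x_0)+r\|x-x_0\|$. By co-finiteness, $V$ is finite, and each set of minimizers is a non-empty polytope with vertices in $V$.

**Theorem 4.2.** *Let $\varphi$ be proper, quasipolyhedral and co-finite, and suppose that $V$ lies in a ball of radius $R$. With probability one, the method traces a finite edge path from $x_0$ to a minimizer of $\varphi$. Its expected energy is at most $(12n+2)R^2$.*

For a linear program over a polytope, $R$ can be taken to be the circumradius, whatever the objective and the initial vertex.

**Proof.** After a translation, we may assume that $\|x\|\le R$ on $V$. Define

$$h(\theta):=\max_{x\in V}\{\langle\theta,x\rangle-\varphi(x)\},$$

which coincides on $B$ with the conjugate $\varphi^*$ (compare [8, Prop. 4.4]). Fix $a\in\{w_0,0_n\}$ and write $\theta_t:=a+t(w-a)$.

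The affine functions associated with three affinely independent points of $V$ agree on an affine subspace of codimension two. For almost every $w$, the segment $(a,w]$ misses all these subspaces. Also, for almost every $w$, two given nodes are tied for at most one value of $t$, and never for a rational $t\in(0,1]$.

The minimizer $x(t)$ of $\varphi-\langle\theta_t,\cdot\rangle$ is then a step function with finitely many jumps, each of them along an edge. The node $x(0):=x(0^+)$ equals $x_0$ if $a=w_0$, and it minimizes $\varphi$ if $a=0_n$. This proves the first assertion.

Consider now the functions of $w$

$$H_t(w):=\frac{h(a+t(w-a))-h(a)}t\quad(0<t\le1),\qquad H_0(w):=h'(a;w-a).$$

Each is a maximum of finitely many affine functions with gradients in $V$, and $\nabla H_t(w)=x(t)$ for almost every $w$. Moreover, $H_t$ is non-decreasing in $t$, and $|H_t(w)|\le R\|w-a\|$.

Let $H$ be a smooth convex function with $\|\nabla H\|\le R$, and let $\psi\ge0$ be Lipschitz. Green's formula and $\Delta H\ge0$ give

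$$\int_B\langle\nabla H,\nabla\psi\rangle=\int_{\partial B}\psi\,\partial_\nu H-\int_B\psi\,\Delta H\le R\int_{\partial B}\psi.$$

By mollification, the resulting inequality also holds for $H=H_t$. We use it with $\psi=H_t-H_s$, where $s<t$, in the identity

$$\|\nabla H_t-\nabla H_s\|^2=\|\nabla H_s\|^2-\|\nabla H_t\|^2+2\langle\nabla H_t,\nabla(H_t-H_s)\rangle.$$

The ratio of the area of $\partial B$ to the volume of $B$ is $n/r$. Summing over consecutive points of the partition $\{i/N\}$, we obtain

$$\begin{aligned}\mathbb E\sum_{i=1}^N\Big\|x\Big(\frac iN\Big)-x\Big(\frac{i-1}N\Big)\Big\|^2&\le R^2+\frac{2nR}r\max_{\partial B}(H_1-H_0)\\&\le R^2+4nR^2\,\frac{r+\|a\|}r.\end{aligned}$$

As $N\to\infty$, the sum on the left tends almost surely to the energy of $x(\cdot)$. By Fatou's lemma, the expected energy is at most $(8n+1)R^2$ for $a=w_0$, and at most $(4n+1)R^2$ for $a=0_n$. □

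## 5. Optimality of the estimates

Our examples are obtained by placing nested polytopes at suitable heights. This is a classical way of constructing convex functions with prescribed level sets; see [5] and the references therein.

**Lemma 5.1.** *Let $Q_0,Q_1,\dots$ be a finite or infinite sequence of at least two full-dimensional polytopes in $\mathbb R^d$, with $Q_{j+1}\subset\operatorname{int}Q_j$, and let $\varepsilon>0$. There are heights $\varepsilon\ge y_0>y_1>\cdots$, with infimum $0$, such that the closure $K$ of the union of the polytopes*

$$T_j:=\operatorname{conv}\big((Q_j\times\{y_j\})\cup(Q_{j+1}\times\{y_{j+1}\})\big)$$

*has the following properties:*

(a) *$K$ is convex, and $(z,y_j)$ is an exposed point of $K$ for every vertex $z$ of $Q_j$.*

(b) *Every path in $\operatorname{skel}K$ from height $y_0$ to height $0$ traverses, for each $j$, an edge joining a vertex of $Q_j\times\{y_j\}$ to a vertex of $Q_{j+1}\times\{y_{j+1}\}$. These traversals take place on parameter intervals with disjoint interiors.*

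**Proof.** Let $s_j$ be the support function of $Q_j$. There are constants such that $0<\eta_j\le s_j-s_{j+1}\le\mu_j$ on the unit sphere. Choose positive numbers $\tau_j\le2^{-j-1}\varepsilon$, one for each consecutive pair of polytopes, with $\tau_{j+1}<\tau_j\eta_{j+1}/\mu_j$. Put $y_j:=\sum_{i\ge j}\tau_i$.

The horizontal sections of $T_j$ are the Minkowski convex combinations of $Q_j$ and $Q_{j+1}$. For a unit vector $\xi$, the support function $s(\xi,y)$ of the section at height $y$ is therefore affine in $y$ on $[y_{j+1},y_j]$, with slope $(s_j(\xi)-s_{j+1}(\xi))/\tau_j$. These slopes increase strictly with $j$. Hence $s(\xi,\cdot)$ is concave, and $K$ is convex.

Let $\xi$ expose $z$ in $Q_j$. Since the slopes are distinct, there is a number $c$ such that $s(\xi,y)-cy$ is maximal only at $y_j$. Then $(\xi,-c)$ exposes $(z,y_j)$, which proves (a).

In the open slab $y_{j+1}<y<y_j$, the set $K$ coincides with $T_j$. Its skeleton there consists of the relative interiors of the finitely many lateral edges of $T_j$, which are pairwise disjoint and closed in the slab. A path as in (b) has a subpath that joins the two bounding hyperplanes and otherwise lies in the slab. By connectedness, this subpath traverses a single lateral edge. Different slabs are disjoint, so (b) follows. □

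**Theorem 5.2.**

(i) *For every positive multiple $m$ of $8$, there is a polytope in $\mathbb R^3$, contained in a ball of radius $2$, whose edges have length at least $1/m$ and whose graph has diameter at least $m^2/32$. Hence the exponent $2$ cannot be lowered in Theorem 2.4 or in Corollary 2.5, whatever the constant.*

(ii) *There is a convex body in $\mathbb R^3$ with two exposed points such that no path joining them in the one-skeleton is Hölder continuous of order greater than $1/2$.*

**Proof.** Given $r>0$, the *block* $\mathcal B(r,m)$ is the sequence of regular $m$-gons centred at the origin with circumradii

$$r\cos^{2i}(\pi/m),\qquad i=0,\dots,m^2/32,$$

each rotated by $\pi/m$ with respect to the previous one. Each polygon lies in the interior of its predecessor. All circumradii are at least $r(1-\pi^2/32)>2r/3$, so all inradii exceed $r/2$.

Two distinct vertices of one polygon, or of two consecutive polygons, subtend an angle of at least $\pi/m$ at the origin. Their distance is therefore at least $r\sin(\pi/(2m))\ge r/m$.

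For (i), apply Lemma 5.1 to $\mathcal B(1,m)$ with $\varepsilon=1$. Every edge of the resulting polytope joins vertices of one polygon or of two consecutive polygons, and so has length at least $1/m$. Every edge path from top to bottom has at least $m^2/32$ edges. The sum of the $p$-th powers of their lengths is at least $m^{2-p}/32$, which is unbounded for $p<2$.

For (ii), apply Lemma 5.1 to the concatenation of the blocks $\mathcal B(2^{-k},m_k)$, where $m_k:=2^{k^2+2}$ and $k\ge1$. The origin is the only point of $K$ at height $0$, so it is exposed. Let $\gamma:[0,1]\to\operatorname{skel}K$ join a top vertex to the origin, and let $[a_j,b_j]$ be the intervals given by Lemma 5.1(b). For $0<p<2$,

$$\sum_j\|\gamma(b_j)-\gamma(a_j)\|^p\ge\frac1{32}\sum_{k\ge1}m_k^{2-p}\,2^{-kp}=+\infty.$$

If $\gamma$ were Hölder continuous of order $1/p$ with constant $L$, this sum would be at most $L^p\sum_j(b_j-a_j)\le L^p$. □

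Finally, we determine which norms admit a dimension-free bound of type (1). A polytope in a Banach space $X$ is the convex hull of a finite set. We use two known results.

- If $X$ is superreflexive, there are an equivalent norm $|\cdot|_0$ and numbers $p\ge2$ and $\kappa>0$ such that $G:=|\cdot|_0^p$ satisfies (Pisier [18])
$$G\Big(\frac{a+b}2\Big)+\kappa\|a-b\|_X^p\le\frac{G(a)+G(b)}2\quad\text{for all }a,b\in X.$$
- If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N$ in the unit ball of $X$ and $f_1,\dots,f_N$ in the unit ball of $X^*$ such that $f_k(x_i)=1/2$ for $k\le i$ and $f_k(x_i)=0$ for $k>i$ (James [11]).

**Theorem 5.3.** *A real Banach space $X$ is superreflexive if and only if there are $p,c\in(0,\infty)$ such that any two vertices of any polytope in its unit ball are joined by an edge path $z_0,\dots,z_N$ with $\sum_i\|z_i-z_{i-1}\|_X^p\le c$.*

**Proof.** Suppose that $X$ is superreflexive. For $\theta\in\partial G(a)$ and $d\in X$,

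$$G(a+d)\ge2G(a+d/2)-G(a)+2\kappa\|d\|_X^p\ge G(a)+\theta(d)+2\kappa\|d\|_X^p.$$

Repeat the proof of Theorem 2.4(i) in the linear span of the polytope, with $\Psi(x,y):=G(x+y)$ and $\theta\in\partial G(x+y)$. A pivot with step $d$ increases $\Psi$ by at least $2\kappa\|d\|_X^p$. Since $G$ is bounded on the ball of radius $2$, the required bound follows.

Suppose now that $X$ is not superreflexive, and take James's vectors with $N=2^J$. For $0\le j\le J$, divide $\{1,\dots,N\}$ into consecutive groups of $2^j$ indices, and let $V_j$ be the set of means of the $x_i$ over these groups. Then $V_{j+1}\subset\operatorname{conv}V_j$.

A point of $V_j$ and a point of $V_{j+1}$ are at distance at least $1/4$. If their groups are disjoint, apply $f_k$ with $k$ the first index of the later group. If one group is half of the other, take for $k$ the first index of the second half of the larger group.

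Let $E:=\operatorname{span}\{x_i\}$, and let $W$ be a polytope in the unit ball of $E$ with the origin in its interior. Put

$$Q_j:=\operatorname{conv}V_j+2^{-j-4}W.$$

Then $Q_{j+1}\subset\operatorname{int}Q_j$ in $E$. Every vertex of $Q_j$ is within $1/16$ of $V_j$, so vertices of consecutive polytopes are at distance at least $1/8$.

Apply Lemma 5.1 with $\varepsilon=1/16$, measuring heights along a unit vector of the infinite-dimensional space $X$ that does not lie in $E$. We obtain a polytope in the ball of radius $2$ in which every edge path from top to bottom has at least $J$ edges of length at least $1/16$. Since $J$ is arbitrary, scaling by $1/2$ shows that no constants $p,c$ exist. □
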